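# Filter-Combine Networks Converge Without the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for neural networks on point clouds usually assume that the data lie on a manifold. We remove this assumption. Every probability measure $\mu$ on $\mathbb R^D$ has a canonical Laplacian. We show that spectral filters and filter-combine networks computed from $n$ samples converge to those of this Laplacian, for every $\mu$ and every square-integrable signal. For an explicit graph built from Gaussian denoising, this holds whenever the bandwidth satisfies $\epsilon\to0$ and $n\epsilon^{d+2}\to\infty$, where $d\le D$ bounds the box dimension of the support. The exponent $d+2$ is sharp. After a regularization, eigenvalues and eigenvectors converge as well. For the usual softmax and Sinkhorn normalizations of the Gaussian kernel, filters converge for every $\mu$ at most bandwidths, and exceptional bandwidths do occur.

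## 1 Introduction

Geometric deep learning processes a point cloud by building a graph on it and running a graph neural network. To justify this, one shows that the output has a limit which depends on the data distribution and not on the sample. Johnson et al. (2024) introduced manifold filter-combine networks and studied this limit for bandlimited signals and a smooth positive density on a compact manifold. Wang et al. (2023) give related results.

Real data need not satisfy such assumptions. They may branch, change dimension, have heavy tails, or contain clusters joined by thin bridges. Even the normalization of the usual graph Laplacian presupposes a single intrinsic dimension. In regression, Stone (1977) showed that local averaging is consistent without assumptions on the law of the inputs. We ask whether a similar theorem holds for graph Laplacians with vanishing bandwidth, and hence for the networks built from them.

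In this work we prove such a theorem. For **every** probability measure $\mu$ on $\mathbb R^D$, suitably normalized Gaussian graph Laplacians converge to the Laplacian of the metric measure space $(\mathbb R^D,|\cdot|,\mu)$. We assume no density, smoothness, moment bound, doubling condition or Poincaré inequality, and signals need not be bandlimited. We also determine the required sample size up to a logarithmic factor.

The proof avoids regularity theory by using duality. The solution of a resolvent equation comes with a square-integrable vector field that satisfies an integration-by-parts identity. This identity survives sampling, and it yields a sharp lower bound on the graph energy.

## 2 Background

### 2.1 Spectral Filters on Graphs

Let $\mathbf A$ be a symmetric $n\times n$ matrix of nonnegative edge weights, and let $\mathbf D$ be the diagonal matrix of its row sums. A graph Laplacian $\mathbf L$ is a positive multiple of $\mathbf D-\mathbf A$. The filter $w(\mathbf L)$ multiplies each eigenvector of $\mathbf L$ by the value of $w$ at its eigenvalue. We give $\mathbb R^n$ the inner product $\langle v,v'\rangle_n=\frac1n\sum_iv_iv_i'$ and the associated norm $\|\cdot\|_n$.

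### 2.2 Continuum Limits of Graph Laplacians

On manifolds there is a detailed quantitative theory. See Coifman and Lafon (2006), Calder and García Trillos (2022), García Trillos et al. (2025), and Cheng and Wu (2026). It has been extended to particular singular spaces, including manifolds with edges and intersections (Belkin et al., 2012), unions of manifolds of different dimensions (Bungert and Slepčev, 2025), and non-collapsed Ricci limit spaces (Inagaki, 2025).

For more general measures, one can compare the graph with a nonlocal operator of the same bandwidth (von Luxburg et al., 2008; Divol, 2026). The limit of these nonlocal operators as the bandwidth vanishes is a separate question, which goes back to Korevaar and Schoen (1993) and Sturm (1998). Its identification has relied on structure such as rectifiability, doubling and a Poincaré inequality (Gigli and Tyulenev, 2021). Our argument is variational, like that of García Trillos and Slepčev (2018), and needs none of this structure.

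## 3 Methods

### 3.1 Spectral Convolution with Respect to a Measure

Let $\mu$ be any Borel probability measure on $\mathbb R^D$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, for both functions and vector fields. Let $G$ be the closure of $\{(\psi,\nabla\psi):\psi\in C_c^\infty(\mathbb R^D)\}$ in $L^2(\mu)\oplus L^2(\mu;\mathbb R^D)$, and set
$$\mathcal E(f)=\min\{\|b\|^2:(f,b)\in G\},$$
with $\mathcal E(f)=\infty$ if there is no such $b$. The minimizing pairs form a closed subspace of $G$, so $\mathcal E$ is a closed, densely defined quadratic form. We denote its nonnegative self-adjoint operator by $\mathcal L_\mu$.

This construction is due to Bouchitté et al. (1997) and Zhikov (2000). Up to normalization, $\mathcal E$ is the Cheeger energy of $(\mathbb R^D,|\cdot|,\mu)$ (Lučić et al., 2021). The following standard examples are for orientation and are not used in the proofs.

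**Example 1 (Manifolds).** If $\mu$ has a smooth positive density $\rho$ on a compact submanifold, then $\mathcal L_\mu f=-\rho^{-1}\operatorname{div}(\rho\nabla f)$, with Neumann conditions on any boundary. For uniform $\rho$, this is a constant multiple of the operator used by Johnson et al. (2024).

**Example 2 (Branching data).** For length measure on a finite union of segments, $\mathcal L_\mu$ is the Kirchhoff Laplacian of the resulting metric graph.

**Example 3 (Fractal directions).** For the product of the middle-thirds Cantor measure with length on an interval, $\mathcal L_\mu$ differentiates along the interval only. For the Cantor measure itself, $\mathcal L_\mu=0$.

The spectrum of $\mathcal L_\mu$ need not be discrete, so we define $w(\mathcal L_\mu)$ by the spectral theorem. We call $w:[0,\infty)\to\mathbb R$ *admissible* if it is bounded and has finitely many discontinuities, none of which is an eigenvalue of $\mathcal L_\mu$. In particular, every bounded continuous filter is admissible.

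### 3.2 Filter-Combine Networks

A layer in the framework of Johnson et al. (2024) filters each channel, forms linear combinations across channels and filters, and applies an activation $\sigma$. With $\mathcal L_\mu$ in place of the manifold Laplacian, it has the form
$$f_k^{(\ell+1)}=\sigma\Big(\sum_{i,j}c^{(\ell)}_{k,i,j}\,w^{(\ell)}_{j,i}(\mathcal L_\mu)f_i^{(\ell)}\Big).\tag{1}$$
We assume that the sums are finite, $\sigma$ is nonexpansive, the filters are admissible, and the inputs $f_k^{(0)}$ lie in $L^2(\mu)$.

### 3.3 Implementation on Point Clouds

Let $x_1,\dots,x_n$ be independent samples from $\mu$, and let $P_nf=(f(x_1),\dots,f(x_n))$. For a bandwidth $\epsilon>0$, put
$$K_{ij}=e^{-|x_i-x_j|^2/2\epsilon^2},\qquad \gamma(y)=(2\pi\epsilon^2)^{-D/2}e^{-|y|^2/2\epsilon^2},\qquad\gamma_i(y)=\gamma(y-x_i).$$
We use $\mathbf L_n=\epsilon^{-2}(\mathbf D-\mathbf A)$ with one of three sets of weights.

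* **Softmax graph.** Here $\mathbf A=Q+Q^T$ with $Q_{ij}=K_{ij}/\sum_lK_{il}$. This is the symmetrization of van der Maaten and Hinton (2008), with a common bandwidth.
* **Sinkhorn graph.** Here $\mathbf A=2Q$ with $Q_{ij}=\nu_iK_{ij}\nu_j$, where the positive numbers $\nu_i$ make $Q$ doubly stochastic. Marshall and Coifman (2019) and Cheng and Landa (2024) study this graph on manifolds.
* **Denoising graph.** Here
$$A_{ij}=\int_{\mathbb R^D}\frac{\gamma_i(y)\gamma_j(y)}{\sum_l\gamma_l(y)}\,dy.\tag{2}$$

The weight (2) is the probability of reaching $x_j$ by adding Gaussian noise to $x_i$ and then sampling from the posterior on the data. This matrix is doubly stochastic. It is a kernel of the type introduced by Coifman and Hirn (2013), and it is the proximal sampler of Lee et al. (2021) applied to the empirical measure.

We say that $\mu$ has *dimension at most $d$* if each bounded part of its support can be covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$. **Every $\mu$ satisfies this with $d=D$.** We call $\mu$ *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $r>0$ and all $x$ in its support.

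**Theorem 1.** Let $\mu$ be a probability measure on $\mathbb R^D$ of dimension at most $d$. Suppose that one of the following holds.

(a) We use the denoising graph, $\epsilon\to0$, and $n\epsilon^{d+2}\to\infty$.

(b) We use the softmax or Sinkhorn graph with $\epsilon=n^{-\theta}$, where $\theta$ is independent of the data and uniform on a fixed nondegenerate interval $I\subseteq(0,\frac1{d+2})$.

(c) We use the softmax or Sinkhorn graph, $\mu$ is doubling, and $\epsilon=n^{-\theta}$ for a fixed $\theta\in(0,\frac1{d+2})$.

Then, for every admissible $w$ and every $f\in L^2(\mu)$,
$$\|w(\mathbf L_n)P_nf-P_nw(\mathcal L_\mu)f\|_n\to0\quad\text{in probability.}\tag{3}$$

Part (b) says that, for every $\mu$, the proportion of exponents $\theta$ at which the standard graphs are inaccurate tends to zero.

All three graphs can be made local. For $i\ne j$,
$$A_{ij}\le2e^{-|x_i-x_j|^2/8\epsilon^2},\tag{4}$$
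because $Q_{ij}\le K_{ij}$ and $\gamma_i+\gamma_j\ge2\sqrt{\gamma_i\gamma_j}$. Deleting the edges longer than $6\epsilon\sqrt{\log n}$ therefore changes $\mathbf L_n$ by $o(1)$ in operator norm.

Next, let $\mathbf x_k^{(\ell)}$ be obtained from (1) by using $\mathbf L_n$ and the inputs $P_nf_k^{(0)}$.

**Theorem 2.** Under any of the hypotheses of Theorem 1, every network (1) satisfies, for each $\ell$,
$$e_\ell:=\max_k\|\mathbf x_k^{(\ell)}-P_nf_k^{(\ell)}\|_n\to0\quad\text{in probability.}$$
If all filters are bounded by one and $\sum_{i,j}|c^{(r)}_{k,i,j}|\le1$ for all $k,r$, then $e_\ell\le\sum_{r<\ell}\delta_r$. Here $\delta_r$ is the largest error (3) among the pairs $(w^{(r)}_{j,i},f_i^{(r)})$.

Isolated sample points can create spurious small eigenvalues, which (3) does not detect. To remove them, let $\beta=(\log n)^2$ and define $\mathbf A^\beta$ by adding $\beta\gamma(0)$ to the denominator in (2). Let $\lambda_1^n\le\dots\le\lambda_n^n$ be the eigenvalues of $\mathbf L_n^\beta=\epsilon^{-2}(\mathbf I-\mathbf A^\beta)$. Let
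$$\lambda_j=\inf_{\dim V=j}\ \sup_{f\in V,\ \|f\|=1}\mathcal E(f)\in[0,\infty]$$
be the min-max values of $\mathcal L_\mu$. Below the essential spectrum, these are its eigenvalues.

**Theorem 3.** Let $\mu$ be a probability measure on $\mathbb R^D$ of dimension at most $d$.

(i) For $n\ge n_0(D)$, with probability at least $1-n^{-9}$,
$$\frac1{\lambda_j^n}\le\Big(1+\frac{C_D}{\log n}\Big)\frac1{\lambda_j}+7\epsilon^2\qquad\text{for all }j\le n\text{ and all }\epsilon>0.$$

(ii) Suppose that $\epsilon\to0$ and $n\epsilon^{d+2}\ge(\log n)^{3+D/2}$. Then (3) holds for $\mathbf L_n^\beta$, and $\lambda_j^n\to\lambda_j$ in probability for every $j$.

(iii) Suppose in addition that $\lambda_m<\lambda_{m+1}$, and let $\phi_1,\dots,\phi_m$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_m$. The projection onto the first $m$ eigenvectors of $\mathbf L_n^\beta$ differs from $\sum_{j\le m}\langle\cdot,P_n\phi_j\rangle_nP_n\phi_j$ by an operator whose norm tends to zero in probability.

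In particular, $1/\lambda_2^n$ consistently estimates the Poincaré constant of every $\mu$. Pillaud-Vivien et al. (2020) estimate this constant by a different, kernel-based method. Population bounds relating Gaussian denoising to the Poincaré constant appear in Chen et al. (2022) and Klartag and Ordentlich (2024). They are the closest precursors of (i).

Our next result shows that the restrictions in Theorem 1 are needed.

**Theorem 4.** Let $w(\lambda)=1/(1+\lambda)$.

(i) For each integer $d\ge2$, there are a compactly supported $\mu$ of dimension at most $d$ and a bounded $f$ for which (3) fails, for all three graphs, whenever $\epsilon\to0$ and $n\epsilon^{d+2}\log^4(1/\epsilon)\to0$.

(ii) For each $\theta\in(0,\frac13)$, there are a measure $\mu$ with bounded density on $[-1,1]$ and a bounded $f$ for which (3) fails for both the softmax and Sinkhorn graphs with $\epsilon=n^{-\theta}$.

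Finally, the denoising graph satisfies a finite-sample bound with absolute constants. Let $X\sim\mu$, let $Z$ be an independent standard Gaussian vector, and put
$$a_f(\epsilon)=\inf_{\psi\in C_c^\infty}\Big\{\|\psi-f\|^2+\frac{\mathbb E|\psi(X+\epsilon Z)-\psi(X)|^2}{\epsilon^2}\Big\}-\min_u\big\{\|u-f\|^2+\mathcal E(u)\big\}.$$
The definition of $\mathcal E$ gives $\limsup_{\epsilon\to0}a_f(\epsilon)\le0$. Also put $S_n(\epsilon)=\frac1n\mathbb E\int\max_i\gamma_i\,dy$. This is the probability that the nearest-neighbor rule recovers the index of a random sample point after adding the noise $\epsilon Z$. It does not depend on the ambient dimension.

**Proposition 5.** For the denoising graph, every $\mu$, every $|f|\le1$, and every $\epsilon\le1$,
$$\mathbb E\|(\mathbf I+\mathbf L_n)^{-1}P_nf-P_n(1+\mathcal L_\mu)^{-1}f\|_n^2\le a_f(\epsilon)+2\epsilon+4\sqrt{S_n(\epsilon)}/\epsilon.$$

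These results do not improve the known rates on smooth manifolds. They also concern only the scaling $\epsilon^{-2}$. When $\mathcal L_\mu=0$, another scaling may have a nontrivial limit, which we do not study.

## Appendix A. Auxiliary Results

From now on we omit $P_n$, write $b_i=b(x_i)$, and let $\mu_n$ be the empirical measure. The symbol $o_P(1)$ denotes a term tending to zero in probability. Constants $C_0$ depend only on $\mu$, $D$ and $I$. Constants in $\lesssim$ and $O(\cdot)$ may also depend on fixed functions, but not on $n$ or $\epsilon$. We use the law of large numbers $\langle f,g\rangle_n=\langle f,g\rangle+o_P(1)$ without comment.

Call a square-integrable pair $(b,g)$ a *flow* if
$$\langle b,\nabla\psi\rangle=\langle g,\psi\rangle\qquad\text{for all }\psi\in C_c^\infty.$$
By using cutoffs, this identity extends to bounded smooth $\psi$ with bounded gradient. For such $\psi$ we also have $(\psi,\nabla\psi)\in G$.

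**Lemma 6.** Let $f\in L^2(\mu)$, $u=(1+\mathcal L_\mu)^{-1}f$, and $g=f-u$. There is a field $b$ such that $(b,g)$ is a flow, $(u,b)\in G$, and
$$J:=\min_{u'}\{\|u'-f\|^2+\mathcal E(u')\}=\|g\|^2+\|b\|^2=\langle g,f\rangle.\tag{5}$$
Moreover, every flow is an $L^2$ limit of compactly supported flows.

*Proof.* The minimizer in (5) is $u$. Hence the orthogonal projection of $(f,0)$ onto $G$ has the form $(u,b)$, and $J=\|g\|^2+\|b\|^2$. The residual $(g,-b)$ is orthogonal to $G$. Thus $(b,g)$ is a flow and $\langle g,u\rangle=\|b\|^2$, which gives (5).

For $\chi\in C_c^\infty$, the pair $(\chi b,\chi g-b\cdot\nabla\chi)$ is again a flow. Let $\chi$ increase to one with $\sup|\nabla\chi|\to0$. ∎

The next lemma reduces convergence to two energy bounds. Write
$$\mathcal E_n(v)=\langle v,\mathbf L_nv\rangle_n,\qquad\mathcal V_n=\{v:\max_i|v_i|\le1,\ \mathcal E_n(v)\le1\}.$$

**Lemma 7.** Let $\mathbf L_n$ be a graph Laplacian plus a nonnegative diagonal matrix. Suppose that every compactly supported flow $(b,g)$ satisfies the following.

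**(L)** $\sup_{v\in\mathcal V_n}\big(\langle g,v\rangle_n-\|b\|\,\mathcal E_n(v)^{1/2}\big)\le o_P(1)$.

**(U)** For each $\psi\in C_c^\infty$, we have $\mathcal E_n(\psi)^{1/2}\le\|b\|+R_n+o_P(1)$, where $R_n\ge0$ and $\mathbb ER_n\le C_0\|\nabla\psi-b\|$.

Then (3) holds for every admissible $w$ and every $f\in L^2(\mu)$.

*Proof.* First let $|f|\le1$, and take $u,g,b,J$ from Lemma 6. The vector $v=(\mathbf I+\mathbf L_n)^{-1}f$ minimizes $J_n(v)=\|v-f\|_n^2+\mathcal E_n(v)$. It lies in $\mathcal V_n$, by the maximum principle and the bound $J_n(v)\le J_n(0)\le1$. Expanding a square gives
$$\|v-f\|_n^2+2\langle g,v\rangle_n=\|v-u\|_n^2+2\langle g,f\rangle_n-\|g\|_n^2.\tag{6}$$

Fix $\delta\in(0,1)$. Choose a compactly supported flow $(b',g')$ and a function $\psi\in C_c^\infty$ with
$$\|b-b'\|+\|g-g'\|\le\delta,\qquad\|\psi-u\|+\|\nabla\psi-b\|\le\delta.$$
Applying (L) to $(b',g')$ gives $\mathcal E_n(v)\ge2\langle g,v\rangle_n-\|b\|^2-2\delta-o_P(1)$. By (5) and (6),
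$$J_n(v)\ge\|v-u\|_n^2+J-2\delta-o_P(1).$$
Applying (U) to $(b',g')$ gives
$$J_n(v)\le J_n(\psi)\le(\|g\|+\delta)^2+(\|b\|+\delta+R_n)^2+o_P(1),$$
with $\mathbb ER_n\le2C_0\delta$. Since $J=\|g\|^2+\|b\|^2\le1$, it follows that $\limsup_n\mathbb E\min(1,\|v-u\|_n^2)\le C_0\delta$.

Letting $\delta\to0$ proves (3) for $w_0(\lambda)=1/(1+\lambda)$ and bounded $f$. For a fixed bounded $w$, the set of $f$ satisfying (3) is closed in $L^2(\mu)$, because $\mathbb E\|f\|_n^2=\|f\|^2$. So (3) holds for $w_0$ and all $f$.

The bounded filters that satisfy (3) for all $f$ form a uniformly closed algebra containing $1$ and $w_0$. By the Stone–Weierstrass theorem, this algebra contains every continuous function with a finite limit at infinity.

Now let $w$ be bounded and continuous. Applying (3) to $w_0$ and $ww_0$ proves it for $w$ and all $f$ in the range of $w_0(\mathcal L_\mu)$. This range is dense, so (3) holds for all $f$.

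Finally, let $w$ be admissible. The spectral measure of $f$ has no atom at a discontinuity of $w$. We can therefore choose bounded continuous $w_1,w_2$ with $|w-w_1|\le w_2$ and $\|w_2(\mathcal L_\mu)f\|\le\delta$. Then
$$\|(w-w_1)(\mathbf L_n)f\|_n\le\|w_2(\mathbf L_n)f\|_n\le\delta+o_P(1),$$
and $\|(w-w_1)(\mathcal L_\mu)f\|\le\delta$. Let $\delta\to0$. ∎

We next show that integration by parts holds on the sample, uniformly over test functions that are smooth at scale $r$.

**Lemma 8.** Let $\mu$ have dimension at most $d$, and let $(b,g)$ be a compactly supported flow. For $r\le1$, let $\mathcal F_r$ be the set of smooth $\psi$ with $|\nabla^p\psi|\le r^{-p}$ for $0\le p\le D+2$. If $nr^{d+2}\to\infty$, then
$$\sup_{\psi\in\mathcal F_r}|\langle b,\nabla\psi\rangle_n-\langle g,\psi\rangle_n|=o_P(1).$$

*Proof.* Take a smooth partition of unity $\{\chi_c\}$ at scale $r$, subordinate to cubes $c$ of side $2r$ with bounded overlap. Only $O(r^{-d})$ of these cubes carry any mass of $(|b|+|g|)\,d\mu$.

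Let $H_c$ be the Sobolev space with squared norm $\sum_{p\le D+2}r^{2p-D}\int_c|\nabla^p\psi|^2dx$. The class $\mathcal F_r$ is bounded in $H_c$, uniformly in $r$ and $c$. By the Sobolev embedding into $C^1$, the functional
$$\zeta_{c,i}(\psi)=b_i\cdot\nabla(\chi_c\psi)(x_i)-g_i\,(\chi_c\psi)(x_i)$$
has norm $\lesssim r^{-1}(|b_i|+|g_i|)\mathbf 1_c(x_i)$ on $H_c$.

For fixed $c$, these functionals are independent elements of a Hilbert space. They have mean zero because $(b,g)$ is a flow. Therefore
$$\mathbb E\Big\|\frac1n\sum_i\zeta_{c,i}\Big\|_{H_c^*}\lesssim\frac1{r\sqrt n}\Big(\int_c(|b|^2+g^2)\,d\mu\Big)^{1/2}.$$
Summing over $c$ and using the Cauchy–Schwarz inequality gives $O((nr^{d+2})^{-1/2})$. ∎

We also use the relative Vapnik–Chervonenkis inequality for Euclidean balls.

**Theorem 9** (Boucheron et al., 2005, Theorem 5.1)**.** There is a constant $C_D$ such that the following holds for $n\ge2$ and $\alpha=C_D\log n/n$. With probability at least $1-n^{-9}$, every ball $B\subset\mathbb R^D$ satisfies
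$$\mu(B)-\mu_n(B)\le\sqrt{\alpha\mu(B)},\qquad\mu_n(B)-\mu(B)\le\sqrt{\alpha\mu_n(B)}.$$

## Appendix B. The Proof of Theorem 1

We fix a compactly supported flow $(b,g)$ and verify (L) and (U).

### B.1 The Denoising Graph

For a bounded measurable $h$, put $Th(x)=\mathbb E_Zh(x+\epsilon Z)$ and $V_h(x)=\operatorname{Var}_Zh(x+\epsilon Z)$. Since $\epsilon\nabla Th(x)=\mathbb E_Z[Zh(x+\epsilon Z)]$, Bessel's inequality gives the classical bound (Cacoullos, 1982)
$$\epsilon^2|\nabla Th|^2\le V_h.\tag{7}$$

For $\beta\ge0$, let $\mathcal E_n^\beta$ be the quadratic form of $\mathbf L_n^\beta$, so that $\mathcal E_n^0=\mathcal E_n$. Minimizing separately at each $y$ shows that
$$\epsilon^2\mathcal E_n^\beta(v)=\min_h\Big\{\frac1n\sum_i\mathbb E_Z|v_i-h(x_i+\epsilon Z)|^2+\frac{\beta\gamma(0)}n\int h^2dy\Big\}.\tag{8}$$
The minimizer is $h_v=\sum_jv_j\gamma_j/(\beta\gamma(0)+\sum_l\gamma_l)$. In this subsection, $\beta=0$.

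Taking $h=\psi$ in (8) and using Taylor's theorem gives $\mathcal E_n(\psi)^{1/2}\le\|\nabla\psi\|_n+O(\epsilon)$. This proves (U) with $R_n=\|\nabla\psi-b\|$.

For (L), let $v\in\mathcal V_n$ and $\tilde v=Th_v$. Split each term of (8) into squared bias and variance, and apply (7). This yields
$$\|v-\tilde v\|_n^2+\epsilon^2\|\nabla\tilde v\|_n^2\le\epsilon^2\mathcal E_n(v).\tag{9}$$
Since $|h_v|\le1$, we have $\tilde v\in C_0\mathcal F_\epsilon$. By (9) and Lemma 8, uniformly in $v$,
$$\langle g,v\rangle_n=\langle g,\tilde v\rangle_n+o_P(1)=\langle b,\nabla\tilde v\rangle_n+o_P(1)\le\|b\|\,\mathcal E_n(v)^{1/2}+o_P(1).$$
Lemma 7 now proves part (a). ∎

### B.2 The Softmax and Sinkhorn Graphs

Set $\nu_i=1$ for the softmax graph. Write
$$K_j(x)=e^{-|x-x_j|^2/2\epsilon^2},\qquad F=\sum_j\nu_jK_j,\qquad z_{ij}=(x_j-x_i)/\epsilon.$$
For both graphs,
$$Q_{ij}=\frac{\nu_jK_{ij}}{F(x_i)},\qquad\mathcal E_n(v)=\frac1{n\epsilon^2}\sum_{i,j}Q_{ij}(v_i-v_j)^2.$$
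For the Sinkhorn graph, $\nu_i^2=Q_{ii}\le1$ and $\nu_i=1/F(x_i)$. Thus $\nu_i\le1$ and $F(x_i)\ge1$ in both cases.

Put $\tau=n^{-3}$ and $\Lambda=\sqrt{20\log n}$. Separating the terms with $|x-x_j|>\Lambda\epsilon$ gives, for each fixed $p$ and all $x$,
$$\sum_j\nu_jK_j(x)\big(1+|x-x_j|/\epsilon\big)^p\lesssim\Lambda^p(\tau+F(x)).\tag{10}$$
In particular, $\sum_jQ_{ij}|z_{ij}|^p\lesssim\Lambda^p$.

For a vector field $a$, define the seminorm $\|\cdot\|_Q$ by
$$\|a\|_Q^2=\frac1n\sum_{i,j}Q_{ij}(a_i\cdot z_{ij})^2.$$
A term that is $o_P(1)$ for each fixed $\theta$ is also $o_P(1)$ for random $\theta$, by dominated convergence. The randomness of $\theta$ is needed only in the next lemma, which uses the familiar device of telescoping volume growth over scales.

**Lemma 10.** Under (b) or (c), $\mathbb E\|a\|_Q^2\le C_0\|a\|^2$ for every $a\in L^2(\mu;\mathbb R^D)$.

*Proof.* Let $m_i=\sum_jQ_{ij}|z_{ij}|^2$. It suffices to show that $\mathbb E[m_i\mid x_i]\le C_0$. Put $N(x,s)=\sum_je^{-|x-x_j|^2/2s^2}$. We claim that
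$$m_i\le C_0\Big(1+\log\frac{N(x_i,5\epsilon)}{N(x_i,\epsilon/2)}\Big).\tag{11}$$
Jensen's inequality gives
$$e^{3m_i/8}\le\frac1{F(x_i)}\sum_j\nu_je^{-|z_{ij}|^2/8}.\tag{12}$$
For the softmax graph, the right side is $N(x_i,2\epsilon)/N(x_i,\epsilon)$, which proves (11).

For the Sinkhorn graph, partition $\mathbb R^D$ into cubes $c$ of side $\epsilon$, and let $n_c$ be the number of sample points in $c$. Then
$$e^{-D/2}\Big(\sum_{x_j\in c}\nu_j\Big)^2\le\sum_{x_i,x_j\in c}Q_{ij}\le n_c.$$
Summing over cubes and applying the Cauchy–Schwarz inequality gives
$$F(x)\le\sum_j\nu_je^{-|x-x_j|^2/8\epsilon^2}\lesssim\Big(\sum_cn_ce^{-\operatorname{dist}(x,c)^2/8\epsilon^2}\Big)^{1/2}\lesssim N(x,3\epsilon)^{1/2}.$$
The inequality $|x_l-x_i|^2\le2|x_l-x_j|^2+2|x_j-x_i|^2$ implies $N(x_j,3\epsilon)\le e^{|z_{ij}|^2/18}N(x_i,5\epsilon)$. Hence
$$F(x_i)=\sum_j\frac{K_{ij}}{F(x_j)}\gtrsim\frac{N(x_i,\epsilon/2)}{N(x_i,5\epsilon)^{1/2}}.$$
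Inserting the last two displays into (12) proves (11).

Assume (b). The function $t\mapsto\log N(x_i,e^t)$ is nondecreasing, with values in $[0,\log n]$. Therefore
$$\int_{\mathbb R}\log\frac{N(x_i,5e^t)}{N(x_i,e^t/2)}\,dt\le\log10\cdot\log n.$$
Since $\log\epsilon$ is uniform on an interval of length $|I|\log n$, we obtain $\mathbb E_\theta m_i\le C_0$ for every sample.

Assume (c). Condition on $x_i$ and put $q=1+(n-1)\mu(B(x_i,\epsilon))$. Doubling gives $\mathbb EN(x_i,5\epsilon)\lesssim q$. Also, $N(x_i,\epsilon/2)\ge e^{-2}(1+Y)$, where $Y$ is binomial with mean $q-1$. Hence $\mathbb E[1/N(x_i,\epsilon/2)]\lesssim1/q$. Apply Jensen's inequality to the numerator and the denominator in (11). ∎

For flows, the constant improves to one.

**Lemma 11.** Under (b) or (c), $\|b\|_Q\le\|b\|+o_P(1)$.

*Proof.* We show that every smooth compactly supported field $a$ satisfies
$$\|a\|_Q^2\le\|a\|^2+C_0\|a\|\|a-b\|+o_P(1).\tag{13}$$
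The lemma follows by letting $a\to b$ and applying Lemma 10 to $a-b$.

For the Sinkhorn graph, we use the identity $(\mathbf I-zz^T)e^{-|z|^2/2}=\mathbb E_Z[ZZ^Te^{\mathrm iZ\cdot z}]$. It gives
$$\sum_{i,j}Q_{ij}\big[a_i\cdot a_j-(a_i\cdot z_{ij})(a_j\cdot z_{ij})\big]=\mathbb E_Z\Big|\sum_j\nu_j(a_j\cdot Z)e^{\mathrm iZ\cdot x_j/\epsilon}\Big|^2\ge0.$$
Replacing $a_j$ by $a_i$ and using (10) yields $\|a\|_Q^2\le\|a\|_n^2+O(\epsilon\Lambda^3)$.

For the softmax graph, $F(x_i)\ge e^{-D/2}n_c$ whenever $x_i\in c$. Summing over cubes, as in the covering argument of Devroye and Wagner (1980), gives
$$\sup_x\sum_i\frac{K_i(x)}{F(x_i)}\big(1+|x-x_i|/\epsilon\big)^p\le C_{p,D}.\tag{14}$$
Consequently, the function
$$\psi(x)=\sum_i\frac{K_i(x)}{F(x_i)}\,\frac{a_i\cdot(x-x_i)}\epsilon$$
lies in a fixed multiple of $\mathcal F_\epsilon$. Lemma 8 gives $\langle b,\nabla\psi\rangle_n=\langle g,\psi\rangle_n+o_P(1)$, which is bounded in probability. Multiplying by $\epsilon$ and computing the gradient, we obtain
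$$\frac1n\sum_{i,j}Q_{ij}\big[a_i\cdot b_j-(a_i\cdot z_{ij})(b_j\cdot z_{ij})\big]=o_P(1).$$
Now replace $b_j$ by $a_i$. By (14) at $x=x_j$ and the bound $|a_i-a_j|\lesssim\epsilon|z_{ij}|$, the error is at most $C_0\|a\|_n\|a-b\|_n+o_P(1)$. The resulting sum equals $\|a\|_n^2-\|a\|_Q^2$, which proves (13). ∎

*Proof of parts (b) and (c).* By Taylor's theorem, (10) and Lemma 11,
$$\mathcal E_n(\psi)^{1/2}\le\|\nabla\psi\|_Q+O(\epsilon\Lambda^2)\le\|b\|+\|\nabla\psi-b\|_Q+o_P(1).$$
Together with Lemma 10, this proves (U).

For $v\in\mathcal V_n$, let $\tilde v=\sum_j\nu_jK_jv_j/(\tau+F)$. By (10) and the quotient rule, $\tilde v\in C_0\mathcal F_{\epsilon/\Lambda}$. Since $F(x_i)\ge1$,
$$\tilde v(x_i)=(Qv)_i+O(\tau),\qquad\epsilon\nabla\tilde v(x_i)=\sum_jQ_{ij}\big(v_j-(Qv)_i\big)z_{ij}+O(\tau\Lambda).$$
Moreover,
$$\|v-Qv\|_n^2+\frac1n\sum_{i,j}Q_{ij}\big(v_j-(Qv)_i\big)^2=\epsilon^2\mathcal E_n(v).$$
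Lemma 8 applies with $r=\epsilon/\Lambda$, because $\theta<1/(d+2)$. Combining it with the Cauchy–Schwarz inequality gives, uniformly in $v$,
$$\langle g,v\rangle_n=\langle b,\nabla\tilde v\rangle_n+o_P(1)\le\|b\|_Q\,\mathcal E_n(v)^{1/2}+o_P(1).$$
Lemma 11 now gives (L), and Lemma 7 completes the proof. ∎

## Appendix C. The Proof of Theorem 2

Every continuum feature lies in $L^2(\mu)$, so Theorem 1 gives $\delta_r=o_P(1)$. For any vector $\mathbf x$,
$$\|w(\mathbf L_n)\mathbf x-w(\mathcal L_\mu)f\|_n\le\sup|w|\,\|\mathbf x-f\|_n+\|w(\mathbf L_n)f-w(\mathcal L_\mu)f\|_n.$$
Let $W_r$ bound the filters in layer $r$, and let $c_r=\max_k\sum_{i,j}|c^{(r)}_{k,i,j}|$. Since $\sigma$ is nonexpansive and commutes with sampling, $e_{r+1}\le c_r(W_re_r+\delta_r)$. Both claims follow by induction from $e_0=0$. ∎

## Appendix D. The Proof of Theorem 3

**Part (i).** Work on the event of Theorem 9. Set $\kappa=2^{-D/2-1}\beta/n$ and $\eta=\alpha/\kappa=O(1/\log n)$, and take $n$ large enough that $\eta\le1$. Young's inequality gives, for every ball $B$,
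$$\mu(B)\le(1+\eta)\mu_n(B)+\kappa,\qquad\mu_n(B)\le(1+\eta)\mu(B)+\kappa.\tag{15}$$
By integrating over level sets, (15) also holds for the integrals of $e^{-t|x-y|^2}$, for all $t>0$ and all $y$.

For a bounded $h\in L^2(dy)$, write $B_h=\frac{\beta\gamma(0)}n\int h^2dy$. We have
$$V_h(x)=\frac{\gamma(0)^2}2\iint(h(y)-h(y'))^2\,e^{-|y-y'|^2/4\epsilon^2}\,e^{-|x-(y+y')/2|^2/\epsilon^2}\,dy\,dy'.$$
Apply (15) to the last factor. The additive error is at most $2^{D/2+1}\kappa\gamma(0)\int h^2dy=B_h$. Thus
$$\int V_h\,d\mu\le(1+\eta)\int V_h\,d\mu_n+B_h.\tag{16}$$

Put $s=\epsilon^2\lambda_j^n$. The claim is trivial if $7s\ge1$, so assume $7s<1$. Let $v$ lie in the span of the first $j$ eigenvectors, with $\|v\|_n=1$, and let $h=h_v$. By (8), $\int V_h\,d\mu_n+B_h\le s$. Then (7) and (16) give
$$\epsilon^2\mathcal E(Th)\le\int V_h\,d\mu\le(1+\eta)s.$$
The second inequality in (15) gives
$$1-s\le\langle v,\mathbf A^\beta v\rangle_n=\frac1n\int h^2\sum_l\gamma_l\,dy+B_h\le(1+\eta)\Big(\|Th\|^2+\int V_h\,d\mu\Big)+2B_h.$$
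Hence $\|Th\|^2\ge(1-7s)/(1+\eta)>0$.

The linear map $v\mapsto Th_v$ therefore sends this span to a $j$-dimensional subspace of $L^2(\mu)$. It follows that
$$\lambda_j\le\frac{(1+\eta)^2\lambda_j^n}{1-7\epsilon^2\lambda_j^n},$$
which rearranges to (i).

**Part (ii).** Choose $R=O(\sqrt{\log n})$ with $R\ge1$, $R\epsilon\to0$ and $\mathbb P(|Z|>R)\le\epsilon^3$. Let $U$ be the $R\epsilon$-neighborhood of the support of $\mu$. For $\psi\in C_c^\infty$, take $h=\psi\mathbf 1_U$ in (8). The support of $h$ has volume $O((R\epsilon)^{D-d})$, so
$$\mathcal E_n^\beta(\psi)\le\|\nabla\psi\|_n^2+O(\epsilon)+O\Big(\frac{\beta R^D}{n\epsilon^{d+2}}\Big)=\|\nabla\psi\|^2+o_P(1).\tag{17}$$
This proves (U). Condition (L) follows from Section B.1, since $\mathcal E_n^\beta\ge\mathcal E_n$. The matrix $\mathbf A^\beta$ is symmetric and substochastic, so Lemma 7 gives (3).

The bound (17) is uniform on bounded subsets of any finite-dimensional subspace of $C_c^\infty$. Given a $j$-dimensional subspace of the domain of $\mathcal E$, approximate a basis and its minimizing fields by pairs $(\psi,\nabla\psi)$. The min-max principle then gives $\lambda_j^n\le\lambda_j+o_P(1)$ when $\lambda_j<\infty$. Part (i) gives the matching lower bound, and gives $\lambda_j^n\to\infty$ when $\lambda_j=\infty$.

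**Part (iii).** Fix $t\in(\lambda_m,\lambda_{m+1})$. By (ii), the projection $\Pi_n=\mathbf 1_{[0,t]}(\mathbf L_n^\beta)$ has rank $m$ with probability tending to one. By (3), $\|\Pi_n\phi_j-\phi_j\|_n=o_P(1)$ for $j\le m$. The vectors $P_n\phi_j$ are asymptotically orthonormal, so they approximate an orthonormal basis of the range of $\Pi_n$. ∎

## Appendix E. The Proof of Theorem 4

In each part we find a bounded $f$ with $\mathcal E(f)>0$ and $\min J_n=o_P(1)$, along a subsequence in part (ii). Then $\|(\mathbf I+\mathbf L_n)^{-1}f-f\|_n=o_P(1)$, whereas $(1+\mathcal L_\mu)^{-1}f\ne f$. So (3) fails.

### E.1 The Sample Size

For each dyadic cube of side $2^{-j}$ in $[0,1]^d$, place a vertex in $\mathbb R^{d+1}$ at height $2^{-j}$ above its center. For $j\ge1$, join this vertex to its parent by a segment, called a level-$j$ edge. Add the mirror image of this tree below height zero.

Let $\mu$ be uniform on the level-$j$ edges, with total mass proportional to $j^24^{-j}$. For $d\ge2$, the number of balls of radius $r$ needed to cover its support is
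$$\lesssim r^{-d}+\sum_{2^{-j}\ge r}2^{dj}2^{-j}/r\lesssim r^{-d}.$$
Let $f$ be the sign of the height.

The height has density $p(t)\asymp|t|\log^2(2/|t|)$ on $[-1,1]$, so $\int dt/p<\infty$. For smooth $\psi$, let $\bar\psi(t)$ be its average over the points of the trees at height $t$. This function is Lipschitz, since both of its limits at zero equal the integral of $\psi$ over the cube. The edges have bounded horizontal displacement per unit height, so $\int|\bar\psi'|^2p\,dt\lesssim\|\nabla\psi\|^2$. By the Cauchy–Schwarz inequality,
$$\operatorname{osc}\bar\psi\le C_0\|\nabla\psi\|.$$
If $\psi\to f$ in $L^2(\mu)$, then $\liminf\operatorname{osc}\bar\psi\ge2$. Hence $\mathcal E(f)>0$.

Two points on opposite sides at distance at most $r\le1$ both have height at most $r$ in absolute value. That layer has mass $\lesssim r^2\log^2(2/r)$. A ball of radius $r$ centered in it has mass $\lesssim r^{d+2}\log^2(2/r)$. Such pairs therefore have $\mu\otimes\mu$ measure $\lesssim r^{d+4}\log^4(2/r)$. By (4),
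$$\mathbb E\,\mathcal E_n(f)\lesssim\frac n{\epsilon^2}\iint_{f(x)\ne f(y)}e^{-|x-y|^2/8\epsilon^2}d\mu\,d\mu\lesssim n\epsilon^{d+2}\log^4(1/\epsilon)\to0.$$
Since $\min J_n\le\mathcal E_n(f)$, this proves (i). ∎

### E.2 Exceptional Bandwidths

For $\epsilon=n^{-\theta}$, define $M$ and $\delta$ by
$$\delta=e^{-3M^2/2},\qquad\epsilon=\delta M^{-5/4}.$$
Then $M^2\asymp\log n$. Choose a subsequence $n_k$ so sparse that $\sum_kM_k^{-1/4}<\infty$ and the windows $|t-2^{-k}|\le\epsilon_kM_k^2$ are disjoint subsets of $(0,1)$.

In the $k$-th window, use the coordinate $x=(t-2^{-k})/\epsilon_k$ and drop the index $k$. Set
$$\rho=\begin{cases}\delta M^{-3/2},&|x|\le M^{-1/2},\\ \delta,&M^{-1/2}<|x|\le M.\end{cases}$$
We call $[-M,M]$ the *wall*. Set $\rho=1$ on the rest of $[-1,1]$, and let $\mu$ have density proportional to $\rho$.

Each wall contributes at most $4\epsilon M/\delta=4M^{-1/4}$ to $\int dt/\rho$, so this integral is finite. As in Section E.1, $f(t)=\operatorname{sign}t$ has $\mathcal E(f)>0$.

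Take $n=n_k$, work in the coordinate $x$, and put $N=n\epsilon\ge\epsilon^{-2}$. By Theorem 9, with probability tending to one, every unit interval contains $O(N)$ points. On the same event, every interval $B$ of length $1/M$ in the window contains $\asymp N\int_B\rho\,dx$ points.

Define $\omega=N^{-1}\sum_j\delta_{x_j}$ for the softmax graph and $\omega=N^{-1/2}\sum_j\nu_j\delta_{x_j}$ for the Sinkhorn graph. Let $H(x)=\int e^{-(x-y)^2/2}\omega(dy)$. In both cases, $Q$ moves from $x$ according to the law $e^{-(x-y)^2/2}\omega(dy)/H(x)$.

By the point counts and the cube bound in Lemma 10, unit intervals have $\omega$-mass $O(1)$, and those inside the wall have mass $O(\sqrt\delta)$. Hence $H\lesssim1$. For the Sinkhorn graph, the weight of $x_j$ in $\omega$ is $1/(NH(x_j))$. So every point has weight $\gtrsim1/N$ in both cases.

It follows that $H\gtrsim1$ in the part of the window outside the wall. The two intervals of length $1/M$ adjacent to the wall give
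$$H(x)\gtrsim M^{-1}e^{-(M-|x|)^2/2}\qquad(|x|\le M).$$
From a point $x$ in the wall, the probability of crossing zero is therefore
$$\lesssim Me^{(M-|x|)^2/2}\big(\sqrt\delta\,e^{-x^2/2}+e^{-(M+|x|)^2/2}\big)\lesssim Me^{-M|x|}.$$

We now bound $N^{-1}\sum Q_{ij}$ over the pairs with $x_ix_j<0$.

* Transitions starting in the wall contribute $\lesssim M\int_{-M}^M\rho\,e^{-M|x|}dx\lesssim\delta M^{-3/2}$.
* Transitions starting elsewhere in the window and ending beyond the wall contribute $O(e^{-2M^2})$.
* Transitions starting elsewhere in the window and ending in the wall contribute $O(\delta e^{-M^2/2})$ for the softmax graph. For the Sinkhorn graph, symmetry bounds them by the first case.
* Transitions starting outside the window contribute at most $n^2e^{-M^4/2}$, since $Q_{ij}\le K_{ij}$.

The total is $O(\delta M^{-3/2})$. Thus $f_k(t)=\operatorname{sign}(t-2^{-k})$ satisfies
$$\mathcal E_n(f_k)\lesssim\frac N{n\epsilon^2}\,\delta M^{-3/2}=M^{-1/4}\to0.$$
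Since $\|f_k-f\|_n=o_P(1)$, we conclude that $\min J_n\le J_n(f_k)=o_P(1)$ along $n_k$. ∎

## Appendix F. The Proof of Proposition 5

Take $u,g,b,J$ from Lemma 6, so that $\|g\|^2+\|b\|^2\le1$. Put
$$s_i(y)=\epsilon^{-2}b_i\cdot(y-x_i)-g_i,\qquad\Delta=\int\Big|\frac1n\sum_i\gamma_is_i\Big|\,dy.$$
For $|h|\le1$, we have $|\langle b,\nabla Th\rangle_n-\langle g,Th\rangle_n|\le\Delta$.

For fixed $y$, the variables $\gamma_i(y)s_i(y)$ are independent. They have mean zero, by the flow identity for $x\mapsto\gamma(y-x)$. Symmetrization gives
$$\mathbb E\Big|\sum_i\gamma_is_i\Big|\le2\,\mathbb E\Big(\sum_i\gamma_i^2s_i^2\Big)^{1/2}\le2\,\mathbb E\Big[\big(\max_i\gamma_i\big)^{1/2}\Big(\sum_i\gamma_is_i^2\Big)^{1/2}\Big].$$
We have $\int\gamma_is_i^2\,dy=|b_i|^2/\epsilon^2+g_i^2$. Integrating in $y$ and applying the Cauchy–Schwarz inequality therefore yields $\mathbb E\Delta\le2\sqrt{S_n(\epsilon)}/\epsilon$.

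Let $v=(\mathbf I+\mathbf L_n)^{-1}f$, which lies in $\mathcal V_n$. By (9),
$$\mathcal E_n(v)\ge2\langle b,\nabla Th_v\rangle_n-\|b\|_n^2\ge2\langle g,v\rangle_n-\|b\|_n^2-2\epsilon\|g\|_n-2\Delta.$$
Taking expectations and using (5) and (6) gives
$$\mathbb EJ_n(v)\ge\mathbb E\|v-u\|_n^2+J-2\epsilon-4\sqrt{S_n(\epsilon)}/\epsilon.$$
On the other hand, $J_n(v)\le J_n(\psi)$ for every $\psi\in C_c^\infty$. Taking $h=\psi$ in (8) shows that $\mathbb EJ_n(v)\le J+a_f(\epsilon)$. Comparing the two bounds proves the proposition. ∎
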